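\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Coupling two right-hand sides gives monotone block Kaczmarz methods for $AXB=C$ a nearly square-root speed-up on matrices of bounded norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

\smallskip\noindent
The block Kaczmarz method for a consistent matrix equation $AXB=C$ is a Kaczmarz iteration with the matrix $\alpha BB^T$ as its relaxation parameter. We replace this matrix by a sequence of noncommuting symmetric matrices with eigenvalues in $[0,2]$, assuming that $B^+$ can be applied. Every step still reads one row of $A$, adds a rank-one matrix to the iterate and cannot increase the error. No momentum term is kept. Let the row-normalized matrix $A$ have norm at most a fixed number $\Lambda$ and smallest nonzero singular value at least $\sigma$. We prove that if $\rank B\ge2$, then for every $\delta>0$ a predetermined schedule reduces the error by the factor $\varepsilon$ in $O_{\Lambda,\delta}(\sigma^{-1-\delta}\log(1/\varepsilon))$ sweeps, independently of the dimensions. If $\rank B$ exceeds a constant depending on $\Lambda$, an explicit method achieves this with $\delta=0$. For $\Lambda\ge2$, halving the error takes order $\sigma^{-1}$ sweeps in the worst case, so the exponent is optimal. With one right-hand side, or with diagonal relaxation matrices, it takes order $\sigma^{-2}$ sweeps under any row selection rule. Thus two systems with the same matrix can be solved together almost quadratically faster than one of them alone. The result applies to SOR for sparse positive definite matrices without Property A, and to noise-free color image restoration.

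\smallskip\noindent
{\it Key words:} Block Kaczmarz method; Matrix equation; Relaxation matrix; Successive over-relaxation; Multiple right-hand sides

\noindent{\it AMS subject classification:} 65F10; 65F45; 15A24

\section{Introduction}

Row-action methods are used for large problems because they read the data one row at a time and overwrite a single iterate. We study how fast such a method can be for the consistent matrix equation
\begin{equation}\label{eq:main}
AXB=C,\qquad A\in\R^{m\times p},\quad B\in\R^{q\times n},\quad C\in\R^{m\times n},
\end{equation}
where $A$ has no zero row. The block Kaczmarz step is
\begin{equation}\label{eq:bk}
X^{k+1}=X^k+\frac{\alpha}{\|A_{i_k,:}\|_2^2}A_{i_k,:}^T\big(C_{i_k,:}-A_{i_k,:}X^kB\big)B^T,
\qquad 0<\alpha<\frac{2}{\|B\|_2^2}.
\end{equation}
Xing, Bao and Li \cite{XBL} chose $i_k$ at random, following Strohmer and Vershynin \cite{SV}. Wang, Liu and Qu \cite{WLQ} studied the cyclic choice and three greedy choices in the style of Bai and Wu \cite{BW}, and applied the greedy ones to color images. An extended version with Hochstenbach \cite{WLQH} also uses $B^+$ in place of $B^T$.

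Let $\hat A$ be $A$ with its rows normalized, and suppose that $\|\hat A\|_2\le\Lambda$ and $\sigma_{\min}(\hat A)\ge\sigma$. Even for $B=I$ and $A=\hat A$, the rate bounds in these papers guarantee a fixed error reduction only after order $\sigma^{-2}$ sweeps through the rows. Conjugate gradients and momentum reduce this to order $\sigma^{-1}$ \cite{BE,LS,LW}, by storing further arrays as large as $X$. Young's theory of over-relaxation \cite{Young} gives the same reduction with no further storage and with an error that decreases at every step. It needs a consistent ordering, however, which exists for instance when the rows split into two classes of mutually orthogonal rows.

The matrix equation offers a freedom that $Ax=b$ does not. In \eqref{eq:bk} the role of the relaxation parameter is played by the matrix $\alpha BB^T$, and the condition on $\alpha$ says that its nonzero eigenvalues lie in $(0,2)$. Any symmetric matrix with eigenvalues in $[0,2]$ also gives a monotone step. If these matrices do not commute, the right-hand sides are no longer processed independently. We show that this coupling recovers Young's speed-up without a consistent ordering. All results below concern monotone steps of this kind, and the methods use $B^+$.

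\begin{itemize}
\item Our main result is Theorem \ref{thm:two}. If $\rank B\ge2$, then $O_{\Lambda,\delta}(\sigma^{-1-\delta}\log(1/\varepsilon))$ sweeps reduce the error by the factor $\varepsilon$, for every $\delta>0$. The schedule is deterministic. It depends on $A$ only through $\sigma$ and a splitting of the rows into $r$ nearly orthogonal classes, where $r$ is bounded in terms of $\Lambda$. The constant is very large.
\item If $\rank B>r$, a short explicit algorithm needs $O(r^2\sigma^{-1}\log(r/\varepsilon))$ sweeps, with an absolute constant (Theorem \ref{thm:many}).
\item The coupling is necessary and the exponent is optimal (Theorem \ref{thm:lower}). For fixed $\Lambda\ge2$, the worst-case number of sweeps needed to halve the error is $\Theta(\sigma^{-2})$ if $\rank B=1$ and $\sigma^{-1-o(1)}$ if $\rank B\ge2$. The lower bound $\sigma^{-2}$ also holds for \eqref{eq:bk} with any greedy, random or cyclic rule.
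\end{itemize}

Relaxation matrices in block iterations go back at least to Eggermont, Herman and Lent \cite{EHL}, but we know of no earlier result that uses them to change the exponent of $\sigma$. The closest ideas come from quantum algorithms. Spectral gap amplification \cite{SB} obtains a square-root gain for a sum of projectors, and \cite{FR} does so for ordered products of projectors. Both use an ancilla register prepared in a known state. The cost of such registers is studied in \cite{VG}. Theorem \ref{thm:many} is a relative of gap amplification in which the other columns of $X$ serve as the register, although they carry unknown errors of their own, as in catalytic computation \cite{BCKLS}.

That construction needs one column for each class of rows. The main difficulty is to work with two columns however many classes there are. We do so by carrying out a regularized block Gram--Schmidt process on the classes inside the iteration itself. The proof borrows linear combinations of unitaries \cite{CW}, adiabatic paths for linear systems \cite{SSO}, and the scale-by-scale organization of variable-time amplitude amplification \cite{Amb}.

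Section 2 defines the coupled step and collects preliminaries. Sections 3 and 4 treat many columns and two columns, respectively. Section 5 proves the lower bounds. Section 6 gives the applications, and Section 7 concludes.

\section{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $R(\cdot)$ for the range, and $\preceq$ for the order of symmetric matrices. Let $a_i^T$ be the $i$-th row of $\hat A$ and let $\cH=R(A^T)$. Throughout, $\sigma\in(0,1]$ is a lower bound for the smallest nonzero singular value of $\hat A$. Put $d=\rank B$, and fix $Y\in\R^{q\times d}$ whose columns are an orthonormal basis of $R(B)$.

A symmetric matrix $\Omega\in\R^{d\times d}$ is \emph{admissible} if $0\preceq\Omega\preceq2I$. The coupled block Kaczmarz (ME-CBK) step with row $i$ and relaxation $\Omega$ is
\begin{equation}\label{eq:cbk}
X^{k+1}=X^k+\frac{1}{\|A_{i,:}\|^2}A_{i,:}^T\big(C_{i,:}-A_{i,:}X^kB\big)B^+Y\Omega Y^T .
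\end{equation}
The choice $\Omega=\alpha Y^TBB^TY$ gives \eqref{eq:bk}. This matrix is diagonal when $Y$ consists of left singular vectors of $B$.

As in \cite{WLQ}, the target is the solution $X_*^0=A^+CB^++X^0-A^+AX^0BB^+$. We have $X^k-X_*^0=E^kY^T$, where the $d$ columns of $E^k$ lie in $\cH$, and
\begin{equation}\label{eq:err}
E^{k+1}=E^k-a_ia_i^TE^k\Omega,\qquad
\|E^{k+1}\|_F^2=\|E^k\|_F^2-a_i^TE^k\,\Omega(2I-\Omega)\,(E^k)^Ta_i .
\end{equation}
So the admissible matrices are exactly the symmetric ones for which the error can never increase. We regard each step as a linear contraction of $\cH^d$. A \emph{schedule} is a finite sequence of pairs $(i,\Omega)$ with admissible $\Omega$. It takes \emph{at most $N$ sweeps} if it uses each row at most $N$ times.

An \emph{$r$-splitting} of $A$ is a partition of the row indices into nonempty ordered classes $\cI_1,\dots,\cI_r$ with the following property. If $\hat A_c$ consists of the rows of $\hat A$ in $\cI_c$, then the strictly lower triangular part $L_c$ of $\hat A_c\hat A_c^T$ satisfies $\|L_c\|\le1/10$.

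\begin{lemma}\label{lem:split}
If each row of $A$ is orthogonal to all but at most $\Delta$ other rows, then $A$ has an $r$-splitting with $r\le\Delta+1$. If $\|\hat A\|\le\Lambda$, then it has one with $r=O(\Lambda^8)$.
\end{lemma}
\begin{proof}
In the first case, greedy coloring gives classes with $L_c=0$. For the second we use the paving theorem of Marcus, Spielman and Srivastava \cite{MSS}. It states that for $0<\xi<1$ the indices of a symmetric matrix $Z$ with zero diagonal can be partitioned into $O(\xi^{-4})$ sets whose principal submatrices have norm at most $\xi\|Z\|$.

Let $r_0$ be the number of sets for $\xi=1/2$. As observed by Oswald and Zhou \cite{OZ}, every such $Z$ has an ordering in which its strictly lower triangular part has norm at most $2r_0\|Z\|$. Indeed, for $Z\ne0$, list the $r_0$ sets consecutively and order each of them by induction on the size. The diagonal blocks contribute at most $r_0\|Z\|$, and the remainder is a sum of fewer than $r_0$ submatrices of $Z$. Now pave $Z=\hat A\hat A^T-I$ with $\xi=1/(20r_0\Lambda^2)$, and order each set in this way.
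\end{proof}

Fix an $r$-splitting. Let $V_c=R(\hat A_c^T)$, and let $P_c$ be the orthogonal projector onto $V_c$. A \emph{pass} through $\cI_c$ applies \eqref{eq:cbk} to the rows of $\cI_c$ in order, or in reverse order, with a fixed $\Omega$. Let $S_c(\omega)$ be the product of the matrices $I-\omega a_ia_i^T$ in a forward pass, and put $g_c=S_c(2)$. The matrix $g_c$ is orthogonal. Each $S_c(\omega)$ preserves $V_c$ and is the identity on $V_c^\perp$.

\begin{lemma}\label{lem:class}
For $x\in\cH$ the following statements hold.
\begin{enumerate}
\item[(a)] If $0<\omega\le\frac14$, then $\|x-S_c(\omega)x\|\le2\omega\|P_cx\|$ and $\|S_c(\omega)x\|^2\le\|x\|^2-\omega\|P_cx\|^2$.
\item[(b)] $\|\frac12(I-g_c)x\|\ge\frac23\|P_cx\|$.
\item[(c)] The restrictions of $S_c(1)$ and $\frac12(I+g_c)$ to $V_c$ have norm at most $\frac34$.
\item[(d)] $\sum_cP_c\succeq\frac56\sigma^2I$ on $\cH$.
\end{enumerate}
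\end{lemma}
\begin{proof}
The inner products computed during a pass that starts at $x$ form the vector $y=(I+\omega L_c)^{-1}\hat A_cx$. Hence
\begin{equation}\label{eq:pass}
S_c(\omega)x=x-\omega\hat A_c^Ty,\qquad \|x\|^2-\|S_c(\omega)x\|^2=\omega(2-\omega)\|y\|^2 .
\end{equation}
The eigenvalues of $\hat A_c\hat A_c^T=I+L_c+L_c^T$ lie in $[0.8,1.2]$, and the singular values of $I+\omega L_c$ lie in $[1-\omega/10,1+\omega/10]$. This gives (a), (b), (d) and the first part of (c). The second part follows from (b) and $\|\frac12(I+g_c)x\|^2+\|\frac12(I-g_c)x\|^2=\|x\|^2$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $Q_1,\dots,Q_r$ be orthogonal projectors on $\cH$ with $\sum_cQ_c\succeq\beta I$. Then $\|(I-Q_r)\cdots(I-Q_1)\|^2\le1-4\beta/(9r^2)$. Moreover, on $\cH$,
\begin{equation}\label{eq:gap}
\|\Theta\|^2\le1-\frac{\sigma^2}{4r^2}
\quad\text{for}\quad
\Theta=(I-P_r)\cdots(I-P_1)\quad\text{and}\quad
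\Theta=\frac{I+g_r}2\cdots\frac{I+g_1}2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_r$ be the successive images of $x_0$ in any of these products, with $Q_c=P_c$ in the case of \eqref{eq:gap}. Put $\delta_c=\|x_c-x_{c-1}\|$. Then $\|x_{c-1}\|^2-\|x_c\|^2=\delta_c^2$ and $\|Q_cx_{c-1}\|\le\frac32\delta_c$. Therefore $\|Q_cx_0\|\le\frac32\sum_l\delta_l$, and
$\sum_c\|Q_cx_0\|^2\le\frac94r^2(\|x_0\|^2-\|x_r\|^2)$. For \eqref{eq:gap}, use Lemma \ref{lem:class}(d).
\end{proof}

\section{The ME-CBK method with many columns}

Suppose first that $d=r+1$, and number the columns of $E$ by $0,1,\dots,r$. The following algorithm solves for column $0$. Column $c$ holds information about class $c$ while it runs.

\begin{algorithm}[h]
\caption{One phase of the ME-CBK method}
\begin{algorithmic}[1]
\State Set $N=\lceil2r/\sigma\rceil$ and $\omega=1/(4N)$.
\For{$l=1,\dots,N\lceil64\log(2(r+1)/\varepsilon)\rceil$}
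\State For $c=1,\dots,r$, pass through $\cI_c$ with $\Omega=\omega e_ce_c^T$.
\State For $c=1,\dots,r$, pass through $\cI_c$ with $\Omega=(e_0+e_c)(e_0+e_c)^T$.
\State Repeat line 3.
\State For $c=r,\dots,1$, pass backward through $\cI_c$ with $\Omega=(e_0-e_c)(e_0-e_c)^T$.
\EndFor
\end{algorithmic}
\end{algorithm}

For general $d>r$, cover the columns by two families of groups of size $r+1$, the groups in each family being disjoint. For each family, run $r+1$ phases on all its groups at once, using block diagonal relaxation matrices. Each column of a group plays the role of column $0$ in one phase.

\begin{theorem}\label{thm:many}
Let \eqref{eq:main} be consistent, let $A$ have an $r$-splitting, and let $\rank B>r$. For $0<\varepsilon\le\frac12$, the method above takes $O(r^2\sigma^{-1}\log(r/\varepsilon))$ sweeps, with an absolute constant. For every $X^0$, its last iterate satisfies
$\|X^k-X_*^0\|_F\le\varepsilon\|X^0-X_*^0\|_F$.
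\end{theorem}
\begin{proof}
Consider one phase on $\cH^{r+1}$. Let $\Phi=\diag(I,S_1(\omega),\dots,S_r(\omega))$ be the operator of line 3, and let $W^T$ be the orthogonal operator of line 6. With $\Sigma=\diag(-I,I,\dots,I)$, line 4 is $\Sigma W\Sigma$. Since $\Sigma$ commutes with $\Phi$, one iteration is
\[
F=W^T\Sigma\Phi W\,\Sigma\Phi .
\]
The operators $W$, $\Sigma$ and $\Phi$ preserve $\cK=\cH\oplus V_1\oplus\dots\oplus V_r$ and are the identity on $\cK^\perp$.

On $\cK$, let $\Pi_0$ be the projector that deletes column $0$. Put $\Pi_1=W^T\Pi_0W$, $\Phi_0=\Phi$ and $\Phi_1=W^T\Phi W$, and read these subscripts modulo $2$. Then $F=(2\Pi_1-I)\Phi_1(2\Pi_0-I)\Phi_0$, and Lemma \ref{lem:class}(a) gives
\begin{equation}\label{eq:damp}
\|(I-\Phi_j)y\|\le2\omega\|\Pi_jy\|,\qquad \|\Phi_jy\|^2\le\|y\|^2-\omega\|\Pi_jy\|^2 .
\end{equation}

Let $x=(v,0,\dots,0)$. When $W$ is applied to $x$, column $c$ is still zero on reaching class $c$, so that pass multiplies column $0$ by $\frac12(I+g_c)$. By \eqref{eq:gap},
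\[
\|\Pi_1x\|\ge\|x\|/N\qquad\text{for }x\in\ker\Pi_0 .
\]
By the theory of principal angles, $\cK$ is therefore an orthogonal sum of lines and planes invariant under both projectors. On each line at least one projector is the identity. In each plane the two kernels are lines at an angle $\theta$ with $\sin\theta\ge1/N$.

Define $x_{j+1}=(2\Pi_j-I)x_j$. In one of the planes, $\|\Pi_jx_j\|=\|x_0\|\,|\sin(\psi+j\theta)|$ for some $\psi$, and
\[
\sum_{j<2N}\sin^2(\psi+j\theta)\ge N-\frac1{2\sin\theta}\ge\frac N2 .
\]
On the lines, at least $N$ of the numbers $\|\Pi_jx_j\|$, $j<2N$, equal $\|x_0\|$. Thus $\sum_{j<2N}\|\Pi_jx_j\|^2\ge\frac N2\|x_0\|^2$ for all $x_0\in\cK$.

We pass to the damped iteration by a comparison familiar from the stabilization of waves \cite{Har}. Let $y_0=x_0$, $y_{j+1}=(2\Pi_j-I)\Phi_jy_j$ and $s^2=\sum_{j<2N}\|\Pi_jy_j\|^2$. By \eqref{eq:damp}, $\|x_j-y_j\|\le2\omega\sqrt{2N}\,s$ for $j<2N$. Hence
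\[
\sqrt{N/2}\,\|x_0\|\le(1+4N\omega)s=2s,\qquad
\|F^Nx_0\|^2\le\|x_0\|^2-\omega s^2\le\tfrac{31}{32}\|x_0\|^2 .
\]

Consequently a phase is within $\varepsilon/(2r+2)$, in operator norm, of the projector onto $\cK^\perp$. This projector sets column $0$ to zero and multiplies column $c$ by $I-P_c$. In particular, it keeps zero columns zero. Every column is set to zero in some phase, so the product of the corresponding projectors over all $2r+2$ phases vanishes. All factors are contractions, so the whole method has norm at most $\varepsilon$. Counting the sweeps finishes the proof.
\end{proof}

\begin{remark}
Suppose that the rows in each class are orthogonal. Let $\cos\theta_0$ be the norm on $\cH$ of one ordinary Kaczmarz sweep in the order $\cI_1,\dots,\cI_r$, and put $\mu=1-\omega$. On each of the planes, $F$ has determinant $\mu^2$ and trace $(1+\mu)^2\cos^2\theta-2\mu$, with $\theta\ge\theta_0$. If $\omega$ is chosen so that $\mu=(1-\sin\theta_0)/(1+\sin\theta_0)$, then $F$ has spectral radius $\mu$ on $\cK$. This is Young's formula, now valid for any number of classes.
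\end{remark}

\section{The ME-CBK method with two columns}

\begin{theorem}\label{thm:two}
For every $r\ge1$ and $\delta>0$ there is a constant $\gamma(r,\delta)$ with the following property. Let \eqref{eq:main} be consistent, let $A$ have an $r$-splitting, let $\rank B\ge2$, and let $0<\varepsilon\le\frac12$. Then there is a schedule of at most
\[
\gamma(r,\delta)\,\sigma^{-1-\delta}\log(1/\varepsilon)
\]
sweeps after which $\|X^k-X_*^0\|_F\le\varepsilon\|X^0-X_*^0\|_F$ for every $X^0$. The schedule consists of passes through the classes. The class, the direction and the relaxation matrix of each pass depend only on $r,\delta,\sigma,\varepsilon$ and $\rank B$.
\end{theorem}

The plan is to replace $V_1,\dots,V_r$ by subspaces whose projectors have a well-conditioned sum. We show that a projection onto each new subspace can be performed in about $\sigma^{-1}$ passes. Until the last paragraph of the proof, $d=2$.

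\subsection{Two facts about linear differential equations}

The \emph{propagator} of a matrix function $Z(u)$ on $[0,1]$ is $W(1)$, where $W'=ZW$ and $W(0)=I$. The first fact is Suzuki's product formula, with the error bound of Wiebe, Berry, H{\o}yer and Sanders \cite{WBHS}.

\begin{lemma}[\cite{WBHS}]\label{lem:suzuki}
Let $Z_1,\dots,Z_L$ be smooth skew-symmetric matrix functions on $[0,1]$ with $\sum_l\|Z_l^{(j)}(u)\|\le1$ for $0\le j\le2k$. For $0<\xi\le1$, the propagator of $\sum_lZ_l$ is within $\xi$ of a product of $O_k(L\xi^{-1/(2k)})$ factors $\exp(\beta Z_l(u))$. The values of $\beta,l,u$ in these factors depend only on $k,L,\xi$.
\end{lemma}

The second is the adiabatic theorem to all orders. We include the standard iterative proof, following Kato \cite{Kato} and Nenciu \cite{Nen}, because we need constants that do not depend on $\|H\|$.

\begin{lemma}\label{lem:adiabatic}
Let $H(u)$ be a smooth Hermitian matrix function on $[0,1]$ that is constant near both endpoints and has no eigenvalue in $(0,\frac12)$. Suppose that $\|H^{(j)}(u)\|\le b_j$ for $j\ge1$. Let $\Pi(u)$ be the spectral projector for its positive eigenvalues, and let $W$ be the propagator of $-\mathrm i\lambda H$. For all integers $N\ge1$ and all $\lambda\ge1$,
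\[
\|W\Pi(0)W^*-\Pi(1)\|=O(\lambda^{-N}),
\]
with a constant depending only on $N$ and the $b_j$.
\end{lemma}
\begin{proof}
We may assume that $\lambda$ is large. Write $\|Z\|_j$ for the supremum of the norms of the derivatives of $Z$ of orders $0,\dots,j$. For Hermitian $Z$ with $\|Z\|_0\le\frac18$, the spectral projector of $H+Z$ for $(\frac14,\infty)$ is
\[
\Pi_Z=\frac12I+\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R\big(H+Z-\tfrac14+\mathrm iy\big)^{-1}dy .
\]
The resolvent has norm at most $(\frac1{64}+y^2)^{-1/2}$. Derivatives and differences of $\Pi_Z$ are integrals of products containing at least two resolvents, so they converge absolutely. Hence the Hermitian function $\mathcal F(Z)=-\mathrm i[\Pi_Z',\Pi_Z]$ satisfies
\[
\|\mathcal F(Z)\|_j=O(1),\qquad \|\mathcal F(Z)-\mathcal F(\tilde Z)\|_j=O(\|Z-\tilde Z\|_{j+1})
\]
whenever $\|Z\|_{j+1},\|\tilde Z\|_{j+1}\le\frac18$.

Set $Z_0=0$ and $Z_{l+1}=\lambda^{-1}\mathcal F(Z_l)$. Induction gives $\|Z_{l+1}-Z_l\|_{N-l}=O(\lambda^{-l-1})$ for $0\le l\le N$, and every $Z_l$ vanishes near the endpoints. Put $\tilde\Pi=\Pi_{Z_N}$. Since $[[\tilde\Pi',\tilde\Pi],\tilde\Pi]=\tilde\Pi'$, the propagator of
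\[
-\mathrm i\lambda(H+Z_N)+[\tilde\Pi',\tilde\Pi]=-\mathrm i\lambda H+\mathrm i\lambda(Z_{N+1}-Z_N)
\]
conjugates $\tilde\Pi(0)=\Pi(0)$ exactly to $\tilde\Pi(1)=\Pi(1)$. It differs from $W$ by at most $\lambda\|Z_{N+1}-Z_N\|_0=O(\lambda^{-N})$.
\end{proof}

\subsection{Circuits and their cost}

A \emph{circuit} is a product of operators on $\cH^2$ of two kinds. The first kind is $\diag(g_c^{\pm1},I)$, which is a forward or backward pass with $\Omega=\diag(2,0)$. The second kind is $E\mapsto EO$ with an orthogonal $2\times2$ matrix $O$. The \emph{length} of a circuit counts only factors of the first kind. Those of the second kind will be removed at the end. The transpose of a circuit is a circuit of the same length.

Fix an integer $J\ge1$ and put $T=2r/\sigma$. The following definitions apply to families of operators, which depend on $A$, $T$ and possibly further parameters. The implied constants may depend on $r,J,K,\eta$ and on nothing else. Let $w\ge1$.

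\begin{itemize}
\item An orthogonal operator on $\cH^2$ has \emph{cost $w$} if, for all $K\ge1$ and $0<\eta\le1$, it is within $O(T^{-K})$ of a circuit of length $O(wT^\eta)$.
\item An operator on $\cH$ is a \emph{combination of cost $w$} if, for all such $K$ and $\eta$, it is within $O(T^{-K})$ of a sum $\sum_{l=1}^L\beta_lh_l$ with real $\beta_l$ and orthogonal $h_l$. We require that $L+\sum_l|\beta_l|=O(T^\eta)$, and that each $\diag(h_l,I)$ be within $O(T^{-K})$ of a circuit of length $O(wT^\eta)$.
\item A subspace $V\subseteq\cH$ is \emph{reached from $V_c$ at cost $w$} if $V\oplus0=U(V_c\oplus0)$ for an orthogonal operator $U$ of cost $w$.
\end{itemize}

Costs absorb constants and fixed powers of $\log T$. Sums and products of boundedly many combinations of cost $w$ are again combinations of cost $w$. The same holds for linear combinations of $O(\log^2T)$ of them with bounded coefficients.

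If $V$ is reached from $V_c$ at cost $w$, then \emph{the projector $P$ onto $V$ is a combination of cost $w$}. Indeed, $U\diag(g_c,I)U^T=\diag(g,I)$ for an orthogonal $g$ that is the identity on $V^\perp$. By Lemma \ref{lem:class}(c), $\|I-P-(\frac12(I+g))^N\|\le(\frac34)^N$. Take $N=O(\log T)$ and expand the power.

For an operator $Z$ on $\cH$, define the skew-symmetric operator
\[
\cD(Z)=\begin{pmatrix}0&-Z^T\\ Z&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:sim}
Let $Z_0,Z_1$ be combinations of cost $w$. Let $s:[0,1]\to[0,1]$ be smooth, with each derivative bounded by a constant depending only on its order. Then the propagator of $\cD((1-s)Z_0+sZ_1)$ has cost $w$.
\end{lemma}
\begin{proof}
Replace $Z_0$ and $Z_1$ by their approximating sums. This changes the propagator by $O(T^{-K})$. The generator is now a sum of $O(T^\eta)$ terms $\beta_l(u)\cD(h_l)$, with $\sum_l|\beta_l^{(j)}(u)|=O(T^\eta)$ for each fixed $j$. Cut $[0,1]$ into $O(T^\eta)$ intervals, so that Lemma \ref{lem:suzuki} applies to each of them after rescaling. Use it with $\xi=T^{-K-\eta}$ and $2k\ge(K+\eta)/\eta$. This gives $O(T^{3\eta})$ factors in total, each of the form
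\[
e^{\beta\cD(h)}=\diag(I,h)\,e^{\beta\cD(I)}\,\diag(I,h)^T .
\]
The middle factor is a rotation of the two columns, and $\diag(I,h)$ is conjugate to $\diag(h,I)$ by their exchange. We obtain a circuit of length $O(wT^{4\eta})$ with error $O(T^{3\eta-K})$. Since $K$ and $\eta$ are arbitrary, the lemma follows.
\end{proof}

\subsection{Moving a subspace by a nonorthogonal map}

Circuits are orthogonal, so they cannot apply a preconditioner $\phi$ to a vector. The next lemma shows that they can apply it to a subspace, at a price linear in its condition number.

\begin{lemma}\label{lem:move}
Let $V$ be reached from $V_c$ at cost $w$. Let $\phi$ be a symmetric combination of cost $w$ with $\tau I\preceq\phi\preceq I$, where $1/(2T)\le\tau\le1$. Then $\phi V$ is reached from $V_c$ at cost $w/\tau$.
\end{lemma}
\begin{proof}
Let $P$ be the projector onto $V$, and put
\[
Z(s)=(1-s)P\phi+sP,\qquad0\le s\le1 .
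\]
Both $P\phi$ and $P$ are combinations of cost $w$. Since $(1-s)\phi+sI\succeq\max(s,\tau)I$, the nonzero singular values of $Z(s)$ are at least $\max(s,\tau)$. Let $O(s)$ be the partial isometry in the polar decomposition of $Z(s)$. Then $O(1)=P$, and $O(0)$ maps $\phi V$ isometrically onto $V$ and vanishes on $(\phi V)^\perp$. If $\Pi(s)$ is the positive spectral projector of the Hermitian operator $\mathrm i\cD(Z(s))$, the singular value decomposition gives
\begin{equation}\label{eq:polar}
\mathrm i\cD(O(s))=\Pi(s)-\overline{\Pi(s)} .
\end{equation}

We move $s$ from $1$ to $0$ in dyadic steps. Let $\ell$ be the least positive integer with $2^{-\ell}\le\tau$. Put $s_l=2^{-l}$ for $0\le l<\ell$, and $s_\ell=0$. Fix a smooth function $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $0\le l<\ell$, set
\[
H_l(u)=2^l\,\mathrm i\cD\big(Z(s_l+(s_{l+1}-s_l)\vartheta(u))\big).
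\]
On this step the nonzero singular values of $Z$ are at least $2^{-l-1}$, and $|s_{l+1}-s_l|\le2^{-l}$. Hence $H_l$ has no eigenvalue in $(0,\frac12)$, and $\|H_l^{(j)}\|\le\sup|\vartheta^{(j)}|$ for $j\ge1$.

Given $K$ and $\eta$, let $\lambda=\lceil T^\eta\rceil$. Let $W$ be the product of the propagators of $-\mathrm i\lambda H_0,\dots,-\mathrm i\lambda H_{\ell-1}$, applied in this order. It is real and orthogonal. We have $\ell=O(\log T)$, so Lemma \ref{lem:adiabatic} with $N\ge(K+1)/\eta$ gives $\|W\Pi(1)W^T-\Pi(0)\|=O(T^{-K})$. By \eqref{eq:polar}, $W\cD(P)W^T$ is within $O(T^{-K})$ of $\cD(O(0))$. Therefore
\begin{equation}\label{eq:swap}
\big\|\Xi-We^{\frac\pi2\cD(P)}W^T\big\|=O(T^{-K}),\qquad\text{where }\Xi=e^{\frac\pi2\cD(O(0))} .
\end{equation}

After rescaling time, the $l$-th propagator is a product of $2^l\lambda$ propagators of the kind in Lemma \ref{lem:sim}. There are at most $2\lambda/\tau=O(T^2)$ of them in total. Approximate each to accuracy $O(T^{-K-2})$, and apply Lemma \ref{lem:sim} to $e^{\frac\pi2\cD(P)}$ as well. By \eqref{eq:swap}, $\Xi$ is within $O(T^{-K})$ of a circuit of length $O(w\tau^{-1}T^{2\eta})$. The operator $\Xi$ does not depend on $K$ or $\eta$, so it has cost $w/\tau$.

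Finally, $\Xi(0,y)=(-O(0)^Ty,0)$ for $y\in V$. Thus $\Xi$ maps $0\oplus V$ onto $\phi V\oplus0$. Compose it with the exchange of the columns and with the operator that reaches $V$.
\end{proof}

\subsection{A regularized Gram--Schmidt process}

Define operators on $\cH$ by
\[
M_0=0,\qquad M_c=P_c+(I-P_c)M_{c-1}(I-P_c).
\]
Then $0\preceq M_c\preceq I$. Also $I-M_r=\Theta\Theta^T$ with $\Theta=(I-P_r)\cdots(I-P_1)$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:Mr}
M_r\succeq T^{-2}I .
\end{equation}

\begin{lemma}\label{lem:schur}
Let $s\ge0$ and $\phi=(I+sM_{c-1})^{-1/2}$, and let $Q$ be the projector onto $\phi V_c$. Then
\begin{equation}\label{eq:schur}
(I+sM_c)^{-1}=\phi(I-Q)\phi+\frac1{1+s}P_c .
\end{equation}
\end{lemma}
\begin{proof}
Let the columns of $Z$ be an orthonormal basis of the complement of $V_c$ in $\cH$. The columns of $\phi^{-1}Z$ span $(\phi V_c)^\perp$. Hence $\phi(I-Q)\phi=Z(Z^T\phi^{-2}Z)^{-1}Z^T$. Compare this with $I+sM_c=(1+s)P_c+(I-P_c)\phi^{-2}(I-P_c)$.
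\end{proof}

\begin{lemma}\label{lem:root}
Let $M\succeq0$, $0\le a\le b$ and $K\ge1$. Then $(I+aM)^{1/2}(I+bM)^{-1/2}$ is within $O(T^{-K})$ of a linear combination of $I$ and $O(\log^2T)$ resolvents $(I+sM)^{-1}$ with $s\in[a,b]$. The coefficients are bounded, and they and the values of $s$ do not depend on $M$.
\end{lemma}
\begin{proof}
Assume $b>0$, the other case being trivial. Put $s(u)=(a+be^{2u})/(1+e^{2u})$. For $x\ge0$, let $e^{2v}=(1+bx)/(1+ax)$. Direct calculation gives
\[
\sech(u)\,\frac{1+ax}{1+s(u)x}=\sqrt{\frac{1+ax}{1+bx}}\;\sech(u+v).
\]
For $0<h\le1$, Poisson summation gives $\frac h\pi\sum_{l\in\mathbb Z}\sech(lh+v)=1+O(e^{-\pi^2/h})$, uniformly in $v$. Take $h=1/\lceil K\log T\rceil$ and sum the identity over $u=lh$ with weight $h/\pi$. The fraction on the left lies in $[0,1]$, so dropping the terms with $|l|>h^{-2}$ changes the sum by $O(e^{-1/h})$. Finally, $\frac{1+ax}{1+sx}=\frac as+(1-\frac as)\frac1{1+sx}$.
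\end{proof}

\begin{lemma}\label{lem:ind}
Let $G=T^{1/J}$, $1\le t\le T$ and $0\le s\le t^2$. For $0\le c\le r$, the resolvent $(I+sM_c)^{-1}$ is a combination of cost $G^ct$. For $1\le c\le r$, the subspace $(I+sM_{c-1})^{-1/2}V_c$ is reached from $V_c$ at cost $G^ct$.
\end{lemma}
\begin{proof}
We use induction on $c$, simultaneously for all $t$ and $s$. For $c=0$ the resolvent is $I$. Let $c\ge1$ and put $M=M_{c-1}$ and $\Gamma=t^{1/J}\le G$. Define $s_0=0$ and, for $1\le j\le J$,
\[
s_j=\min(s,\Gamma^{2j}),\qquad \phi_j=(I+s_{j-1}M)^{1/2}(I+s_jM)^{-1/2}.
\]
Then $\phi_J\cdots\phi_1=(I+sM)^{-1/2}=:\phi$. Since $0\preceq M\preceq I$ and $1+s_j\le2\Gamma^2(1+s_{j-1})$, we have $(2\Gamma)^{-1}I\preceq\phi_j\preceq I$. By Lemma \ref{lem:root} and the induction hypothesis with $\Gamma^j$ in place of $t$, the operator $\phi_j$ is a combination of cost $G^{c-1}\Gamma^j$.

We claim that $\phi_j\cdots\phi_1V_c$ is reached from $V_c$ at cost $G^{c-1}\Gamma^{j+1}$. This is trivial for $j=0$. If it holds for $j-1$, then Lemma \ref{lem:move} with $w=G^{c-1}\Gamma^j$ and $\tau=1/(2\Gamma)$ proves it for $j$.

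For $j=J$ we find that $\phi V_c$ is reached at cost $G^{c-1}\Gamma t\le G^ct$. Its projector $Q$ is therefore a combination of cost $G^ct$. So are $\phi$ and $P_c$. Formula \eqref{eq:schur} completes the induction.
\end{proof}

The order of the factors matters here. The expensive factors $\phi_j$ are applied last, so they are repeated least often. Each class then adds only one factor $G$ to the cost.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $\rho_c=(I+T^2M_c)^{-1}$, and let $Q_c$ be the projector onto $\rho_{c-1}^{1/2}V_c$. Write $\phi=\rho_{c-1}^{1/2}$. By \eqref{eq:schur}, $I-\rho_c\preceq I-\rho_{c-1}+\phi Q_c\phi$. Moreover,
\[
\phi Q_c\phi\preceq2Q_c+2(I-\phi)^2\preceq2Q_c+2(I-\rho_{c-1}).
\]
Hence $I-\rho_c\preceq3(I-\rho_{c-1})+2Q_c$. We have $\rho_0=I$, and $\rho_r\preceq\frac12I$ by \eqref{eq:Mr}. It follows that
\[
\sum_{c=1}^rQ_c\succeq3^{-r-1}I .
\]
This bound does not depend on $\sigma$. By Lemma \ref{lem:prod}, some power $\Psi$ of $(I-Q_r)\cdots(I-Q_1)$, with an exponent depending only on $r$, satisfies $\|\Psi\|\le\frac14$.

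By Lemma \ref{lem:ind},
\[
\diag(I-Q_c,I)=U_c\diag(I-P_c,I)U_c^T
\]
for an orthogonal operator $U_c$ of cost $G^rT$. Choose $J=\lceil2r/\delta\rceil$, $K=1$ and $\eta=\min(1,\delta/2)$. Replace $U_c$ by a circuit of length $O(T^{1+\delta})$ with error $O(1/T)$. Replace $I-P_c$ by $S_c(1)^N$, which has error at most $(\frac34)^N$ by Lemma \ref{lem:class}(c). The latter amounts to $N$ passes with $\Omega=\diag(1,0)$.

The operator $\diag(\Psi,\Psi)$ is a product of $O(1)$ such projectors and exchanges of the columns. So the total error is at most $\frac14$ once $N$ and $T$ exceed constants depending only on $r$ and $\delta$. We may assume this of $T$, since $\sigma$ is only a lower bound and may be decreased. We have obtained an operator of norm at most $\frac12$ on $\cH^2$. It is a product of $O(\sigma^{-1-\delta})$ passes and of maps $E\mapsto EO$.

Applying $E\mapsto EO$ and then a step with relaxation $\Omega$ is the same as applying the step with relaxation $O\Omega O^T$ and then $E\mapsto EO$. So all the maps $E\mapsto EO$ can be moved to the end. There they can be dropped, since they do not affect the norm. What remains is a schedule that halves every error. Each of its relaxation matrices is $vv^T$ or $2vv^T$ for a unit vector $v$. Every choice made above depends only on $r$, $\delta$ and $T$. Repeating the schedule $\lceil\log_2(2/\varepsilon)\rceil$ times gives norm at most $\varepsilon/2$.

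For $d>2$, run the schedule on $\lfloor d/2\rfloor$ disjoint pairs of columns at once. If $d$ is odd, run it once more on the last two columns.
\end{proof}

\begin{remark}
The closed interval $[0,2]$ is not essential. Replacing $\Omega$ by $(1-\xi)\Omega+\xi I$ changes a step by at most $\xi$ in norm. For small $\xi>0$, Theorems \ref{thm:many} and \ref{thm:two} therefore hold with all eigenvalues in $(0,2)$, as in \eqref{eq:bk}.
\end{remark}

\section{Lower bounds}

We now show that the speed-up is due to the coupling. Call a schedule \emph{diagonal} if all its relaxation matrices are diagonal. The basis $Y$ is arbitrary, so this covers every commuting family fixed in advance. It includes all schedules with $d=1$, and every run of \eqref{eq:bk} under any row selection rule.

The first example is the replacement product of a hypercube with an expander (see \cite{HLW}). The argument for it is an elementary cut bound, like the one for lifted Markov chains in \cite{CLP}.

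\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that the following statements hold for all sufficiently small $\sigma$ and every $B\ne0$.
\begin{enumerate}
\item[(a)] There is a matrix $A$ with unit rows, $\|A\|\le2$, $\sigma_{\min}(A)\ge\sigma$ and a splitting into at most $7$ classes, with two properties. For some initial error, every diagonal schedule that halves it uses some row at least $c_1\sigma^{-2}$ times. Every diagonal schedule that halves all initial errors has at least $c_1m\sigma^{-2}$ steps.
\item[(b)] There are a matrix $A$ with unit rows, $\|A\|\le2$ and $\sigma_{\min}(A)=\sigma$, and an initial error, such that every schedule that halves this error has at least $m/(6\sigma)$ steps.
\end{enumerate}
Where a single initial error is specified, the schedule may be chosen with knowledge of the solution.
\end{theorem}
\begin{proof}
(a) For every even $\nu\ge4$ there is a connected cubic graph on $\{1,\dots,\nu\}$ whose Laplacian $\mathcal L$ has second eigenvalue at least an absolute constant $\lambda_0>0$ \cite{HLW}. Form a graph with vertices $(z,j)\in\{\pm1\}^\nu\times\{1,\dots,\nu\}$. Join $(z,j)$ to $(z,j')$ when $j$ and $j'$ are adjacent. Also join it to $(z',j)$, where $z'$ is $z$ with the $j$-th sign changed, and call this an edge of direction $j$.

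Let $A$ have one row $(e_u-e_v)^T/\sqrt2$ for each edge $uv$. The graph is $4$-regular, so $p=\nu2^\nu$, $m=2p$ and $\|A\|\le2$. Each row is orthogonal to all but six others.

For $S\subseteq\{1,\dots,\nu\}$, the Laplacian $2A^TA$ acts on the functions $h(j)\prod_{l\in S}z_l$ as $\mathcal L+2\diag(1_S)$. For $S=\emptyset$ its nonzero eigenvalues are at least $\lambda_0$. If $j\in S$, splitting $h$ into its mean and the remainder gives
\[
\|h\|^2\le2\nu\,h(j)^2+(2\nu+1)\lambda_0^{-1}h^T\mathcal Lh .
\]
Thus $\sigma_{\min}^2(A)\ge c_0/\nu$ for an absolute $c_0>0$. Let $\nu$ be the largest even integer not exceeding $c_0\sigma^{-2}$.

Let $f_j(z,j')=z_j$. Then $f_j\in\cH$ and $\|f_j\|^2=p$. For $\omega\in[0,2]$, the matrix $I-\omega a_ia_i^T$ is a convex combination of $I$ and the transposition of the endpoints of edge $i$. So a diagonal schedule acts on the first column by a convex combination $\Theta$ of permutation matrices.

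Suppose that it has $k_j$ steps on edges of direction $j$. Each of these permutations moves at most $2k_j$ vertices to the other side of the cut defined by $f_j$. Hence
\[
\langle f_j,\Theta f_j\rangle\ge p-4k_j .
\]
Halving the error $f_je_1^T$ therefore requires $k_j\ge p/8$. There are $p/(2\nu)$ edges of direction $j$, so one of them is used at least $\nu/4$ times. A schedule that halves all errors has at least $\sum_jk_j\ge m\nu/16$ steps.

(b) Let $A$ be block diagonal with $m/2$ blocks
$\left(\begin{smallmatrix}\cos\theta&\sin\theta\\ \cos\theta&-\sin\theta\end{smallmatrix}\right)$, where $\sqrt2\sin\theta=\sigma$. Take $E^0=fe_1^T$ with $f=(0,1,0,1,\dots,0,1)^T$. The blocks evolve independently, so each block of $E^k$ has Frobenius norm at most $1$. A step thus changes $\langle E^0,E^k\rangle$ by at most $2\sin\theta=\sqrt2\sigma$. To halve the error, this inner product must fall from $m/2$ to at most $m/4$.
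\end{proof}

\begin{corollary}\label{cor:complexity}
Fix $\Lambda\ge2$. Let $N_d(\sigma)$ be the least $N$ such that every $A$ with $\|\hat A\|\le\Lambda$ and $\sigma_{\min}(\hat A)\ge\sigma$ has a schedule of at most $N$ sweeps that halves every error in $\cH^d$. As $\sigma\to0$,
\[
N_1(\sigma)=\Theta(\sigma^{-2}),\qquad N_d(\sigma)=\sigma^{-1-o(1)}\quad(d\ge2).
\]
Moreover, $N_d(\sigma)=\Theta(\sigma^{-1})$ once $d$ exceeds a constant depending only on $\Lambda$.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:split} with Theorems \ref{thm:many}, \ref{thm:two} and \ref{thm:lower}. Only the upper bound for $N_1$ remains. Order all the rows as in the proof of Lemma \ref{lem:split}, so that the strictly lower triangular part of $\hat A\hat A^T$ has norm $O(\Lambda^2)$. Identity \eqref{eq:pass}, applied to the whole matrix with $\omega=1$, shows that $O(\Lambda^4\sigma^{-2})$ cyclic sweeps suffice.
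\end{proof}

\section{Application in color image restoration and SOR}

In the noise-free model of \cite{WLQ}, the three columns of $X$ are the color channels and the observed image is $C=AXA_{\rm col}^T$. Here $A$ blurs each channel, and the $3\times3$ matrix $A_{\rm col}$ mixes the channels. Suppose that each row of $A$ is nonzero and is supported in an $\ell\times\ell$ window centered at its pixel, with zero boundary conditions. The kernel may vary from pixel to pixel.

Rows whose pixel coordinates agree modulo $\ell$ have disjoint supports, so there is an explicit splitting with $r\le\ell^2$. If $\rank A_{\rm col}\ge2$, Theorem \ref{thm:two} gives $O_{\ell,\delta}(\sigma^{-1-\delta}\log(1/\varepsilon))$ sweeps, with a constant independent of the image size. For a $5\times5$ window and invertible $A_{\rm col}$, nine color frames with the same blur provide $27>25$ columns. Algorithm 1 then applies. We do not claim that blurring matrices attain the lower bound in Theorem \ref{thm:lower}(a).

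The same theorems apply to SOR. Let $H$ be a real symmetric positive definite matrix with unit diagonal. For the system $HU=C$, consider the step
\begin{equation}\label{eq:sor}
U_{i,:}\leftarrow U_{i,:}+(C-HU)_{i,:}\,\Omega,\qquad 0\preceq\Omega\preceq2I .
\end{equation}

\begin{corollary}
Suppose that $H$ has at most $\Delta$ off-diagonal nonzero entries in each row, and that $C$ has at least two columns. For every $\delta>0$ and $0<\varepsilon\le\frac12$, a schedule of steps \eqref{eq:sor} that does not depend on the entries of $C$ reduces the error in the energy norm monotonically by the factor $\varepsilon$ in
\[
O_{\Delta,\delta}\big(\lambda_{\min}(H)^{-1/2-\delta}\log(1/\varepsilon)\big)
\]
sweeps. If $C$ has at least $\Delta+2$ columns, this holds with $\delta=0$.
\end{corollary}
\begin{proof}
Write $H=AA^T$ with $A$ square, and put $X=A^TU$. Then \eqref{eq:sor} is \eqref{eq:cbk} for $AX=C$, and $\sigma^2=\lambda_{\min}(H)$. The Frobenius norm of the error in $X$ is the energy norm of the error in $U$. Apply Lemma \ref{lem:split} and Theorems \ref{thm:many} and \ref{thm:two}.
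\end{proof}

\section{Conclusions}

For consistent equations in which $\hat A$ has bounded norm, we have determined the worst-case exponent of monotone block Kaczmarz methods with symmetric relaxation matrices. The number of sweeps is of order $\sigma^{-2}$ for one right-hand side and $\sigma^{-1-o(1)}$ for two or more. No change in the row selection rule of \eqref{eq:bk} can produce this gain.

The two-column construction is a complexity result. Its constant grows very quickly with $r$ and $1/\delta$, and we do not propose it as a replacement for conjugate gradients when extra storage is available. For dense matrices the splitting comes from an existence theorem. Algorithm 1 is simple to implement, but we have not tested it numerically. It remains open whether two columns allow $\delta=0$, or a constant that is polynomial in $\Lambda$.

\end{document}
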